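\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[a4paper,left=2.0cm,right=2.0cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{{\boldsymbol{a}}}
\newcommand{\bc}{{\boldsymbol{c}}}
\newcommand{\bk}{{\boldsymbol{k}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bv}{{\boldsymbol{v}}}
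\newcommand{\bw}{{\boldsymbol{w}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\bo}{{\boldsymbol{0}}}
\newcommand{\bl}{{\boldsymbol{\lambda}}}
\newcommand{\bnu}{{\boldsymbol{\nu}}}
\newcommand{\bg}{{\boldsymbol{\gamma}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title[Uniform ANOVA approximation from random samples]{The sample complexity of uniform ANOVA approximation\\ for high-dimensional control systems from random data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many random state-control samples are needed to certify a uniform error bound for a control-affine system with a large number~$d$ of states whose drift and input map have superposition dimension~$q$.
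To certify means that the bound holds for every system consistent with the data.
The samples are noise-free and independent with Chebyshev distributed states, and in each row the H\"older norms of the terms have a bounded sum.
Let~$D=\binom dq$, and let~$r$ be the approximation rate of a single term.
For every accuracy~$\eps$ between a small constant and an arbitrary fixed negative power of~$d$, we find the sample complexity up to powers of~$\log d$.
For~$\eps\geq D^{-r}$ it equals~$D^{\max\{1,1/(2r)\}}\eps^{-1/r-1/(2r^2)}$, whereas well-chosen samples need only~$D\eps^{-1/r}$.
Thus random data are polynomially worse than designed experiments, for every reconstruction method, and the exponent of the dimension changes at~$r=\frac12$.
We also show that the factor~$\eps^{-1/(2r^2)}$ can be avoided if one only asks for accuracy with high probability for each fixed system.
For smoothness above one, we obtain the sample size at which Lyapunov certificates carry over from a surrogate to all consistent systems.
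\end{abstract}

\maketitle

\section{Introduction}

\noindent A feedback law designed for a learned model is only as reliable as the model is at the states that the closed loop visits. These states are not known in advance, and they may form a set of tiny measure. Stability proofs for data-driven controllers therefore rest on \emph{uniform} error bounds, see, e.\,g.,~\cite{BPSW25}. Robust design asks in addition that the bound be \emph{certified}, i.\,e., valid for all systems in the model class which explain the data~\cite{MiNo04,WETC20}.
We study this requirement for systems
\begin{align}\label{eq:system}
	\bx^+=H(\bx,\bu)=F(\bx)+G(\bx)\bu
\end{align}
with state~$\bx\in[-1,1]^d$ and control~$\bu\in[-1,1]^m$, where~$d$ is large and~$m$ is fixed.

Kircheis, Potts, Schaller and Worthmann~\cite{KPSW26} proposed to learn~\eqref{eq:system} from given random samples under the hypothesis that all entries of~$F$ and~$G$ are sums of terms in at most~$q$ variables. They proved an $L_2$-error bound for prescribed index sets, which contains the factor~$2^d$. This leaves open what the structure achieves in high dimensions when the couplings are unknown and a uniform bound is required.

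We answer this question for their sampling model, in which the data are exact and the states are drawn from the Chebyshev density. We admit all~$D=\binom dq$ couplings and only bound the sum of their H\"older norms. The class thus contains sparse stencils as well as many weak long-range interactions, and for smoothness at least one its members are Lipschitz continuous in the maximum norm, uniformly in~$d$. Let~$r=s/q$ for isotropic smoothness~$s$ and~$r=s$ for mixed smoothness~$s$. Up to powers of~$\log d$, and for~$D^{-r}\leq\eps\leq\eps_0$ with a constant~$\eps_0$, the number of samples needed to certify the error~$\eps$ turns out to be
\begin{align}\label{eq:headline}
	D\,\eps^{-\frac1r}\quad\text{for well-chosen samples},
	\qquad\qquad
	D^{\max\{1,\frac1{2r}\}}\,\eps^{-\frac1r-\frac1{2r^2}}\quad\text{for random samples}.
\end{align}
So there is no curse of dimensionality for any smoothness, but randomness has a polynomial price. For Lipschitz continuous pair interactions, the two numbers are~$d^2\eps^{-2}$ and~$d^2\eps^{-4}$. For triple interactions, they are~$d^3\eps^{-3}$ and~$d^{9/2}\eps^{-15/2}$. For smaller~$\eps$ further regimes appear, and we determine all those with~$\eps\geq d^{-A}$ for any fixed~$A$.

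Let us place this among earlier results.
In fixed dimension, random points lose only a logarithmic factor in the uniform approximation of isotropic H\"older and Sobolev classes~\cite{BDKKW17,KrSo24}. The surveys~\cite{SoUl23,KrUl26} collect many further cases in which random information is nearly optimal.
General uniform bounds for least squares are given in~\cite{KPUU23,MaSz26}, and the uniform norm of hyperbolic cross polynomials is discretized in~\cite{DaPr26}.
For ANOVA (ANalysis Of VAriance) models, uniform recovery from chosen points is treated in~\cite{TyVy19}, and worst-case optimal algorithms in a Hilbert space setting are developed in~\cite{FoSh26}. A transition at smoothness~$\frac12$ is known for the $L_2$-risk of additive regression with noise~\cite{YuZh16}.
The best bound for our class that we can extract directly from the literature is the uniform error bound for $\ell_1$-minimization, cf.~\cite{RaWa16,JUV23}. It requires~$r>\frac12$ and gives~$D\eps^{-1/(r-1/2)}$ samples up to logarithms, which exceeds~\eqref{eq:headline} by a power of~$1/\eps$. We are not aware of an earlier lower bound that separates random from chosen samples polynomially for these classes.

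Several ideas are borrowed. The upper bound uses the restricted isometry property of bounded orthonormal systems~\cite{FoRa13} and a multiscale variant of the golfing scheme of Gross~\cite{Gr11}. In the regime~\eqref{eq:headline}, it amounts to interpolating an $L_2$-bound of the type used in~\cite{JUV23}. The main point is the matching lower bound. Its successive corrections are related to the tree vectors by which kernels of sparse random matrices are studied in~\cite{GMM22}. The estimator in Section~\ref{sec:fixed} is an iterated form of the Dantzig selector~\cite{CaTa07}.

\medskip

\noindent\textbf{Contribution and outline.}
Section~\ref{sec:ANOVA} introduces the function classes, collects standard facts on Chebyshev projections, and settles the case of chosen samples in Proposition~\ref{Prop:chosen}.
The main work is done in Section~\ref{sec:control}. We define a critical sample size in Section~\ref{sec:critical}, and show that it is sufficient in Proposition~\ref{Prop:upper} and necessary in Proposition~\ref{Prop:lower}. Together, these give the main result, Theorem~\ref{Thm:main}.
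Theorem~\ref{Thm:fixed} shows that a fixed system is learned accurately with fewer samples than certification takes in the regime~\eqref{eq:headline}, and Corollary~\ref{Cor:stability} treats closed-loop stability.
Section~\ref{sec:examples} evaluates the formulas in examples, and Section~\ref{sec:conclusions} concludes.

\section{ANOVA classes of scalar-valued functions}\label{sec:ANOVA}

All estimates are carried out for a single row of~\eqref{eq:system}. We write~$[d]=\{1,\dots,d\}$, $\Omega=[-1,1]^d$, $\U=[-1,1]^m$, $\bz=(\bx,\bu)$ and~$u_0=1$. For~$\bv\subseteq[d]$, let~$\bx_\bv=(x_j)_{j\in\bv}$.

\subsection{Definition}

The smoothness of a function~$g$ on~$[-1,1]^q$ is measured in one of two ways.
\begin{enumerate}
	\item[(I)] \emph{Isotropic smoothness}~$s>0$. The norm~$\|g\|_s$ is the maximum of the supremum norms of all partial derivatives of order less than~$\lceil s\rceil$ and of the H\"older seminorms, with exponent~$s+1-\lceil s\rceil$, of those of order~$\lceil s\rceil-1$. We set~$r\coloneqq s/q$.
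	\item[(M)] \emph{Mixed smoothness}~$s\in\N$. We set~$\|g\|_s\coloneqq\max_{\bnu\in\{0,\dots,s\}^q}\|\partial^\bnu g\|_\infty$, with weak derivatives, and~$r\coloneqq s$.
\end{enumerate}
In both cases, for smooth~$g$ and~$n\geq1$,
\begin{align}\label{eq:scaling}
	\|\partial^\bnu g\|_\infty\leq a\,n^{|\bnu|_1}\ \text{ for all }\bnu\in\{0,\dots,\lceil s\rceil\}^q
	\qquad\Longrightarrow\qquad\|g\|_s\leq C\,a\,n^{qr}.
\end{align}

\begin{definition}
	For a function~$h$ on~$\Omega\times\U$, we set
	\begin{align*}
		\tn h\coloneqq\inf\bigg\{\sum_{\ell=0}^m\sum_{|\bv|=q}\|f^\ell_\bv\|_s\colon\ h(\bx,\bu)=\sum_{\ell=0}^m u_\ell\sum_{|\bv|=q}f^\ell_\bv(\bx_\bv)\bigg\},
	\end{align*}
	where~$\bv$ runs through the~$D\coloneqq\binom dq$ subsets of~$[d]$ with~$q$ elements. The class~$\cH_B$ consists of all systems~\eqref{eq:system} with~$\tn{H_j}\leq B$ for every row~$j\in[d]$. The \emph{radius} of a finite set~$\cZ\subset\Omega\times\U$ is
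	\begin{align*}
		\rad(\cZ)\coloneqq\sup\big\{\|h\|_\infty\colon\ \tn h\leq1,\ h=0\text{ on }\cZ\big\}.
	\end{align*}
\end{definition}

Terms of order less than~$q$ are included, since~$f^\ell_\bv$ need not depend on all its arguments.

\begin{remark}[The radius is the certified error]\label{Rem:radius}
	If~$H,\tilde H\in\cH_B$ agree on~$\cZ$, then maximizing over~$\bu\in\U$ gives
	\begin{align}\label{eq:certified}
		|F_j(\bx)-\tilde F_j(\bx)|+\sum_{\ell=1}^m|G_{j\ell}(\bx)-\tilde G_{j\ell}(\bx)|\leq2B\rad(\cZ),\qquad\bx\in\Omega,\ j\in[d].
	\end{align}
	Conversely, adding~$\pm\frac B2h$ with~$h$ as in the definition to a row of any~$H\in\cH_{B/2}$ gives two systems in~$\cH_B$ with the same data as~$H$. Hence no method can guarantee an error below~$\frac B2\rad(\cZ)$ from these data.
\end{remark}

\begin{assumption}[Random samples]\label{Ass:samples}
	The points of~$\cZ_M=\{\bz^1,\dots,\bz^M\}$ are independent with distribution~$\mu=\omega\otimes\widetilde\omega$. Here~$\omega$ has the density~$\prod_{j=1}^d\pi^{-1}(1-x_j^2)^{-1/2}$, and~$\widetilde\omega$ is a fixed product distribution on~$\U$ whose factors have positive variance.
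\end{assumption}

We use the following conventions. The parameters~$q,s,m,\widetilde\omega$ and an exponent~$A>0$ are fixed. Constants~$c,C>0$ depend only on them, and~$d$ is larger than such a constant. We write~$a\lesssim b$ for~$a\leq(\log d)^Cb$. All sample sizes and resolutions below are at most~$d^C$. An event is \emph{negligible} if its probability is at most~$d^C\mathrm e^{-\log^2d}$. We often use Bernstein's inequality in the following form: for independent centred variables~$X_b$ with~$|X_b|\leq\beta$ and~$\sum_b\E X_b^2\leq\sigma^2$,
\begin{align}\label{eq:bernstein}
	\Big|\sum_bX_b\Big|\lesssim\sigma+\beta\qquad\text{outside a negligible event}.
\end{align}
Finally, $\psi\colon\R\to[0,1]$ is a fixed smooth even function with support in~$[-\frac14,\frac14]$ and~$\psi(0)=1$.

\subsection{Chebyshev projections}

Let~$\varphi_0=1$ and~$\varphi_k(\cos\theta)=\sqrt2\cos(k\theta)$ for~$k\geq1$, and let~$\varphi_\bk$, $\bk\in\N_0^d$, be the tensor products. Let~$\vartheta_0=1$, and let~$\vartheta_\ell$ be the variable~$u_\ell$ after centring and normalization in~$L_2(\widetilde\omega)$. The \emph{level} of~$k\in\N_0$ is the least~$\lambda\in\N_0$ with~$k<2^\lambda$. For real~$N\geq1$, let~$\Lambda_N$ be the set of all~$\bl\in\N_0^d$ with~$|\supp\bl|\leq q$ and
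\begin{align*}
	2^{q\max_j\lambda_j}\leq N\quad\text{in case (I)},\qquad\qquad2^{|\bl|_1}\leq N\quad\text{in case (M)}.
\end{align*}
The dictionary~$\cD_N$ consists of all~$\varphi_\bk\vartheta_\ell$, $0\leq\ell\leq m$, for which the vector of levels of~$\bk$ lies in~$\Lambda_N$. It is orthonormal in~$L_2(\mu)$ and bounded by a constant. We denote by~$P_N$ the orthogonal projection onto its span and by~$K_N(\bz,\bz')$ the kernel of~$P_N$. Further, $\|\cdot\|$ and~$\langle\cdot,\cdot\rangle$ refer to~$L_2(\mu)$, and~$|g|_1$ is the $\ell_1$-norm of the coefficients of~$g$. An \emph{$N$-box} is a cell of the partition of~$\Omega\times\U$ obtained, for some~$\bl\in\Lambda_N$, by cutting the range of each angle~$\arccos x_j$ into~$2^{\lambda_j}$ equal intervals. Its measure is~$2^{-|\bl|_1}\geq1/N$.

\begin{lemma}\label{Lem:cheb}
	Let~$1\leq N\leq N'$ and~$\tn h\leq1$. Then~$|\cD_N|\lesssim DN$, and the following assertions hold.
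	\begin{enumerate}[label=(\roman*)]
		\item $\|h-P_Nh\|_\infty\lesssim N^{-r}$.
		\item $|P_1h|_1\lesssim1$ and~$|P_{N'}h-P_Nh|_1\lesssim N^{1/2-r}+(N')^{1/2-r}$.
		\item If a measure~$\nu$ satisfies~$\nu(Q)\leq2\mu(Q)$ for all $N$-boxes~$Q$, then~$\sup_\bz\int|K_N(\bz,\cdot)|\,\mathrm d\nu\lesssim D$.
	\end{enumerate}
\end{lemma}

\begin{proof}
	Each~$\bv$ supports~$\lesssim1$ vectors in~$\Lambda_N$, and each of these accounts for at most~$N$ indices~$\bk$. This gives the cardinality.

	For~(i) and~(ii), it suffices to treat a single term~$h=u_\ell f(\bx_\bv)$ with~$\|f\|_s\leq1$. Let~$S_\lambda$ be the univariate Chebyshev projection onto the polynomials of degree less than~$2^\lambda$, and let~$S_{-1}=0$. In the state variables, $P_N$ acts as
	\begin{align}\label{eq:smolyak}
		\sum_{\bl\in\Lambda_N}\ \bigotimes_{j=1}^d(S_{\lambda_j}-S_{\lambda_j-1}).
	\end{align}
	Since constants are reproduced, only vectors~$\bl$ supported in~$\bv$ contribute. The Lebesgue constant of~$S_\lambda$ is at most~$C(\lambda+1)$. In case~(I), the sum is the $q$-fold tensor product of an~$S_\lambda$ with~$2^{q(\lambda+1)}>N$, and~(i) follows from Jackson's theorem. In case~(M), Jackson's theorem gives
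	$\|(S_\lambda-S_{\lambda-1})g\|_\infty\leq C(\lambda+1)2^{-s\lambda}\max_{\nu\leq s}\|g^{(\nu)}\|_\infty$.
	We apply this in each variable and sum over~$2^{|\bl|_1}>N$, as in~\cite{BNR00}.

	If~$N'\leq2N$, then~$P_{N'}h-P_Nh$ has~$\lesssim N$ non-zero coefficients, and its norm is~$\lesssim N^{-r}$ by~(i). The Cauchy--Schwarz inequality and a dyadic summation give~(ii).

	In the angles~$\theta,\theta'\in[0,\pi]$, the kernel of~$S_\lambda-S_{\lambda-1}$ is bounded by~$C\min\{2^\lambda,|\theta-\theta'|^{-1}\}$. For fixed~$\theta$, it is thus dominated by a step function on~$2^\lambda$ equal intervals with mean at most~$C(\lambda+1)$. Hence each of the~$\lesssim D$ summands in~\eqref{eq:smolyak} contributes~$\lesssim1$ to the integral in~(iii).
\end{proof}

\subsection{Chosen samples}

The next result is the benchmark for random data. Both halves use standard arguments.

\begin{proposition}\label{Prop:chosen}
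	Let~$d^{-A}\leq\eps\leq c$. There is a set~$\cZ$ with~$\rad(\cZ)\leq\eps$ and~$|\cZ|\lesssim D\eps^{-1/r}$. Every set with~$\rad(\cZ)\leq\eps$ has at least~$cD\eps^{-1/r}$ points.
\end{proposition}

\begin{proof}
	In~\eqref{eq:smolyak}, replace~$S_\lambda$ by interpolation at the~$2^\lambda$ zeros of a Chebyshev polynomial. The resulting operator uses~$\lesssim DN$ states, which we combine with the control~$\bo$ and the~$m$ unit vectors. The proof of Lemma~\ref{Lem:cheb}(i) applies unchanged and gives~$\rad(\cZ)\lesssim N^{-r}$. This proves the first claim.

	For the second, let~$n\in\N$ and~$\gamma_i(x)\coloneqq\psi(nx-i)-\psi(nx+i)$, $i\in[n]$. Let~$\bg(\bx)\in\R^{Dn^q}$ list all products~$\prod_{j\in\bv}\gamma_{i_j}(x_j)$ with~$|\bv|=q$. If~$\ba$ is uniformly distributed on~$\{\pm i/n\colon i\in[n]\}^d$, then~$\|\bg(\ba)\|_2^2=D$ and~$\E\,\bg(\ba)\bg(\ba)^\top=n^{-q}\boldsymbol I$. Suppose that~$|\cZ|\leq Dn^q/2$, and let~$\bc$ be the component of~$\bg(\ba)$ orthogonal to all~$\bg(\bx)$ with~$(\bx,\bu)\in\cZ$. Then~$\E\|\bc\|_2^2\geq D/2$, so we may fix~$\ba$ with~$D/2\leq\|\bc\|_2^2\leq D$. The function~$h=\bc^\top\bg$ vanishes on~$\cZ$ and satisfies~$h(\ba)\geq D/2$. The products belonging to one~$\bv$ have disjoint supports. With the corresponding blocks~$\bc_\bv$ of~$\bc$, \eqref{eq:scaling} yields~$\tn h\leq Cn^{qr}\sum_\bv\|\bc_\bv\|_\infty\leq Cn^{qr}D$. Therefore~$\rad(\cZ)\geq n^{-qr}/(2C)$, and we take the largest~$n$ for which this exceeds~$\eps$.
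\end{proof}

\section{Control systems}\label{sec:control}

From now on, Assumption~\ref{Ass:samples} is in force, and~$\mu_M$ is the empirical measure of~$\cZ_M$.

\subsection{The critical sample size}\label{sec:critical}

We first describe informally how a large error can hide from the data. Start with a peak of height~$\eps$, shared equally by all~$D$ terms. The smoothness permits a resolution of~$N_1=\eps^{-1/r}$ cells per term. The peak leaves a residual on the samples. We cancel it by placing a new peak at every sample, and repeat. A step with resolution~$N$ multiplies the Euclidean norm of the residual by about~$\sqrt{M/(DN)}$. At the same time it divides isolated large values by~$D$, so that the next step may use a finer resolution. As soon as the resolution exceeds~$M/D$, the residual contracts to zero. The following definition records the sample size at which this process first violates the smoothness constraint.

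\begin{definition}\label{Def:critical}
	For~$0<\eps<1$, $i,t\in\N$ and~$T>0$, set
	\begin{align*}
		N_i\coloneqq\Big(\frac{D^{i-1}}\eps\Big)^{1/r},\qquad
		Z_t(T)\coloneqq\begin{cases}T/D,&r\geq\frac12,\\\min\{T,N_{t+1}\},&r<\frac12,\end{cases}\qquad
		\Psi_t(T)\coloneqq Z_t(T)^{1-2r}\prod_{i=1}^t\frac{DN_i}T.
	\end{align*}
	The function~$\Psi_t$ decreases strictly and continuously from~$\infty$ to~$0$. Let~$M_t$ be the solution of~$\Psi_t(M_t)=\eps^2$. The \emph{critical sample size} is
	\begin{align*}
		M^\star(\eps)\coloneqq\min_{t\in\N}\ \max\{DN_t,M_t\}.
	\end{align*}
\end{definition}

\begin{proposition}\label{Prop:values}
	Let~$d^{-A}\leq\eps<1$.
	\begin{enumerate}[label=(\roman*)]
		\item We have~$DN_1<M^\star(\eps)\leq d^C$, and~$M^\star(\eps/L)\leq L^CM^\star(\eps)$ for all~$L\geq1$.
		\item Let~$r\geq\frac12$ and~$e_t\coloneqq2rt+t(t-1)/2$. If~$D^{-e_t}\leq\eps\leq D^{-e_{t-1}}$ for some~$t\in\N$, then
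		\begin{align*}
			M^\star(\eps)=D\,\Big(D^{t(t-1)/2}\,\eps^{-(2r+t)}\Big)^{\frac1{r(2r+t-1)}}.
		\end{align*}
		\item For every~$r>0$ and~$\eps\geq D^{-r}$, we have~$M^\star(\eps)=D^{\max\{1,1/(2r)\}}\eps^{-1/r-1/(2r^2)}$.
	\end{enumerate}
\end{proposition}

\begin{proof}
	With~$Y_t\coloneqq\eps^{-2}N_1\cdots N_t$, solving for~$M_t$ gives
	\begin{align*}
		\frac{M_t}D=Y_t^{\frac1{2r+t-1}}\quad\text{if }r\geq\tfrac12,\qquad\quad
		\frac{M_t}D=\min\Big\{\big(D^{1-2r}Y_t\big)^{\frac1{2r+t-1}},\big(N_{t+1}^{1-2r}Y_t\big)^{\frac1t}\Big\}\quad\text{if }r<\tfrac12.
	\end{align*}
	Since~$Y_1=N_1^{2r+1}$, we have~$DN_1<M_1\leq d^C$. All exponents of~$1/\eps$ in these formulas are bounded independently of~$t$. This shows~(i).

	Let~$r\geq\frac12$. Comparing exponents shows that~$M_i\leq DN_{i+1}$ if~$\eps\geq D^{-e_i}$, and~$M_i\geq DN_{i+1}$ if~$\eps\leq D^{-e_i}$. Moreover, $M_{i+1}$ is a weighted geometric mean of~$M_i$ and~$DN_{i+1}$. In the situation of~(ii), we thus have~$M_1\geq\dots\geq M_t$ and~$DN_t\leq M_t\leq DN_{t+1}$. Hence~$M^\star=M_t$, which is the stated value.

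	For~$r\geq\frac12$, assertion~(iii) follows from the case~$t=1$. For~$r<\frac12$, the number~$T=(DY_1)^{1/(2r)}$ satisfies~$T\leq N_2$ if~$\eps\geq D^{-r}$. Then~$\Psi_1(T)=\eps^2$ and~$DN_1\leq T\leq DN_2$, so that~$M^\star=T$.
\end{proof}

\subsection{Error analysis}\label{sec:upper}

To bound a function that vanishes on the samples, we replace a point evaluation step by step by integration against a density of moderate $L_2$-norm.

\begin{proposition}[Upper bound]\label{Prop:upper}
	Let~$d^{-A}\leq\eps<1$. There is~$M\lesssim M^\star(\eps)$ such that~$\rad(\cZ_M)\lesssim\eps$ outside a negligible event.
\end{proposition}

\begin{proof}
	Write~$T=M^\star(\eps)$, and let~$t$ attain the minimum in Definition~\ref{Def:critical}. With~$Z=Z_t(T)$ and~$\Pi^2\coloneqq\prod_{i=1}^tDN_i/T$, we have
	\begin{align}\label{eq:good_t}
		DN_t\leq T\qquad\text{and}\qquad\Pi\,Z^{1/2-r}\leq\eps.
	\end{align}
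	In particular, $t\leq C$. We proceed in four steps.

	\emph{Step 1: Two properties of the samples.}
	Call~$g\in\operatorname{span}\cD_T$ \emph{$p$-sparse} if it has at most~$p$ non-zero coefficients. We use the restricted isometry property~\cite[Theorem~12.31]{FoRa13}. For an orthonormal system of~$n$ functions bounded by~$K$, for~$\delta\in(0,1)$ and for~$M\geq CK^2\delta^{-2}p\log^4n$, it states that~$|(\mu-\mu_M)(g^2)|\leq\delta\|g\|^2$ for all $p$-sparse~$g$, with probability at least~$1-n^{-\log^3n}$.
	Here~$d\leq|\cD_T|\leq d^C$. Set~$p_0\coloneqq\max\{\lceil T\rceil,|\cD_{T/D}|\}\lesssim T$ and~$M\coloneqq\lceil Cp_0\log^4d\rceil$. We apply the result with sparsity~$2p$ for every~$p\leq p_0$. Outside a negligible event, this yields
	\begin{align}\label{eq:rip}
		|(\mu-\mu_M)(gg')|\leq\frac1{16}\sqrt{\frac p{p_0}}\,\|g\|\,\|g'\|\qquad\text{for all }p\leq p_0\text{ and all $p$-sparse }g,g'.
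	\end{align}
	Every $(T/D)$-box contains at least~$D$ samples in expectation. By the Chernoff bound, we may therefore also assume that~$\mu_M(Q)\leq2\mu(Q)$ for all these boxes. The rest of the proof is deterministic. We fix~$h$ with~$\tn h\leq1$ and~$h=0$ on~$\cZ_M$.

	We recall that any~$g\in\operatorname{span}\cD_T$ is a sum of $p$-sparse functions~$g^{(i)}$ with
	\begin{align}\label{eq:blocks}
		\sum_i\|g^{(i)}\|\leq\|g\|+p^{-1/2}|g|_1.
	\end{align}
	To see this, sort the coefficients by modulus and cut them into blocks of length~$p$.

	\emph{Step 2: The $L_2$-norm.}
	Set~$\sigma\coloneqq T^{-1/2}\max\{(T/D)^{1/2-r},T^{1/2-r}\}\geq T^{-r}$. We claim that
	\begin{align}\label{eq:L2}
		\|h\|\lesssim\sigma.
	\end{align}
	Let~$h'=P_Th$. The function~$P_{T/D}h$ is $p_0$-sparse. We apply~\eqref{eq:blocks} and Lemma~\ref{Lem:cheb}(ii) to~$h'-P_{T/D}h$. This writes~$h'$ as a sum of $p_0$-sparse functions whose norms add up to at most~$2\|h'\|+\sigma'$, with~$\sigma'\lesssim\sigma$. By~\eqref{eq:rip},
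	\begin{align*}
		\|h'\|\leq\mu_M(h'^2)^{1/2}+\tfrac14\big(2\|h'\|+\sigma'\big).
	\end{align*}
	Since~$h$ vanishes on the samples, $\mu_M(h'^2)^{1/2}\leq\|h-h'\|_\infty\lesssim T^{-r}$, and~\eqref{eq:L2} follows.

	\emph{Step 3: Spreading a point evaluation.}
	Fix~$\bz\in\Omega\times\U$. Starting from the Dirac measure~$\rho_0=\delta_\bz$, we define functions~$g_i\in\operatorname{span}\cD_{N_i}$ and signed measures~$\rho_i$ by
	\begin{align*}
		g_i\coloneqq\int K_{N_i}(\bz',\cdot)\,\mathrm d\rho_{i-1}(\bz'),\qquad\rho_i\coloneqq g_i\,(\mu-\mu_M),\qquad i=1,\dots,t.
	\end{align*}
	Since~$N_i\leq T/D$, Lemma~\ref{Lem:cheb}(iii) applies to~$\mu$ and~$\mu_M$. Hence the total variation of~$\rho_i$ is~$\lesssim D^i$. By Lemma~\ref{Lem:cheb}(i) and the definition of~$N_{i+1}$,
	\begin{align}\label{eq:tail}
		|\rho_i(h-P_{N_{i+1}}h)|\lesssim D^iN_{i+1}^{-r}=\eps,\qquad i=0,\dots,t.
	\end{align}
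	Moreover, $\rho_{i-1}(P_{N_i}h)=\langle g_i,h\rangle=\rho_i(h)$, because~$h$ vanishes on the samples. Telescoping gives
	\begin{align}\label{eq:telescope}
		|h(\bz)|\lesssim\eps+|\langle g_t,h\rangle|.
	\end{align}
	We have~$\|g_1\|^2=K_{N_1}(\bz,\bz)\lesssim DN_1$. For~$2\leq i\leq t$, we apply~\eqref{eq:rip} with~$p=|\cD_{N_i}|$ to~$\|g_i\|^2=(\mu-\mu_M)(g_{i-1}g_i)$ and obtain~$\|g_i\|\lesssim\sqrt{DN_i/T}\,\|g_{i-1}\|$. Consequently,
	\begin{align}\label{eq:gt}
		\|g_t\|\lesssim\sqrt T\,\Pi.
	\end{align}

	\emph{Step 4: Conclusion.}
	If~$r\geq\frac12$ or~$T\leq N_{t+1}$, then~$\sigma=T^{-1/2}Z^{1/2-r}$. In this case, \eqref{eq:L2}, \eqref{eq:gt} and~\eqref{eq:good_t} yield~$|\langle g_t,h\rangle|\lesssim\eps$.

	Otherwise~$r<\frac12$ and~$DN_t\leq Z=N_{t+1}<T$. Let~$p=|\cD_{N_t}|\lesssim DN_t$. By~\eqref{eq:rip}, \eqref{eq:blocks}, \eqref{eq:L2}, \eqref{eq:gt} and Lemma~\ref{Lem:cheb}(ii),
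	\begin{align*}
		|\rho_t(P_Zh)|\leq\frac{\|g_t\|}{\sqrt T}\big(\sqrt p\,\|h\|+|P_Zh|_1\big)\lesssim\Pi\,\big(\sqrt Z\,T^{-r}+Z^{1/2-r}\big)\leq2\eps.
	\end{align*}
	Together with~\eqref{eq:tail} for~$i=t$, this gives~$|\langle g_t,h\rangle|=|\rho_t(h)|\lesssim\eps$ again. In both cases, the assertion follows from~\eqref{eq:telescope}.
\end{proof}

\subsection{Errors that are invisible on the samples}\label{sec:lower}

We now make the process from Section~\ref{sec:critical} rigorous. The high dimension allows us to use fresh coordinates in every step, which makes the steps independent. We add an auxiliary state~$\bx^0$ with distribution~$\omega$, independent of the samples, at which the error will be large. Set~$d'\coloneqq\lceil d/\log^3d\rceil$.

\begin{lemma}[One correction step]\label{Lem:step}
	Let~$N\geq1$, let~$\by=(y_b)_{b=0}^M$ be a fixed vector, and let~$A_1,\dots,A_q\subset[d]$ be disjoint sets of cardinality~$d'$. From the coordinates of~$\bx^0,\dots,\bx^M$ in these sets, one can construct a function~$f$ on~$\Omega$ with~$f(\bo)=0$ and~$\tn f\leq C_1N^r\|\by\|_1$ such that the following holds. With probability at least~$1-\log^{-2}d$, the function~$f$ and the residual~$\by'\coloneqq(y_b-f(\bx^b))_{b=0}^M$ satisfy
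	\begin{align}
		\|\by'\|_2&\leq L\sqrt{\frac M{DN}}\,\|\by\|_2,\label{eq:step2}\\
		\|\by'\|_\infty&\leq\frac LD\,\|\by\|_\infty+\frac L{\sqrt{DN}}\,\|\by\|_2,\label{eq:stepinf}\\
		\tn f&\leq LN^r\big(\|\by\|_\infty+N^{-1/2}\|\by\|_2\big).\label{eq:stepnorm}
	\end{align}
	Here~$L=(\log d)^C$, and~$C_1\geq1$ depends only on~$q$ and~$s$.
\end{lemma}

\begin{proof}
	\emph{Construction.}
	Let~$n\coloneqq N^{1/q}$, let~$\chi$ be the indicator function of~$\{\frac14\leq|\xi|\leq\frac12\}$, and set
	\begin{align*}
		\psi_n(\xi,x)\coloneqq\chi(\xi)\,\big(\psi(n(x-\xi))-\psi(n(x+\xi))\big).
	\end{align*}
	This function is odd in each argument, and~$\psi_n(\xi,\xi)=\chi(\xi)$. Let~$\xi$ be Chebyshev distributed. Its density is less than one on the support of~$\chi$. For fixed~$x$ and~$\nu\leq\lceil s\rceil+1$, we therefore have
	\begin{align}\label{eq:bump}
		|\partial_x^\nu\psi_n(\xi,x)|\leq Cn^\nu,\qquad\E\,\partial_x^\nu\psi_n(\xi,x)=0,\qquad\E\,|\partial_x^\nu\psi_n(\xi,x)|^2\leq Cn^{2\nu-1}.
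	\end{align}
	Let~$S_{b,p}\coloneqq\sum_{j\in A_p}\chi(x^b_j)$, and call~$b$ \emph{regular} if~$S_{b,p}\geq d'/10$ for all~$p\in[q]$. Since~$\E\chi(\xi)>0.17$, all indices are regular outside a negligible event. Put~$w_b\coloneqq\prod_pS_{b,p}^{-1}$ for regular~$b$ and~$w_b\coloneqq0$ otherwise. Then~$w_b\leq(10/d')^q\lesssim1/D$. We define
	\begin{align*}
		\Phi_b(\bx)\coloneqq w_b\prod_{p=1}^q\ \sum_{j\in A_p}\psi_n(x^b_j,x_j),\qquad f\coloneqq\sum_{b=0}^My_b\Phi_b.
	\end{align*}
	We have~$\Phi_b(\bo)=0$, and~$\Phi_b(\bx^b)=1$ for regular~$b$. The random functions~$\Phi_b$ are independent. They are also symmetric, because a sign change of all~$x^b_j$ with~$j\in A_1$ preserves~$w_b$ and turns~$\Phi_b$ into~$-\Phi_b$. Expanding the product gives~$f=\sum_\bv f_\bv$, where~$\bv$ runs through the~$(d')^q$ sets with one element in each~$A_p$, and
	\begin{align}\label{eq:fv}
		f_\bv(\bx_\bv)=\sum_{b=0}^My_bw_b\prod_{j\in\bv}\psi_n(x^b_j,x_j).
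	\end{align}
	The bound~$\tn f\leq C_1N^r\|\by\|_1$ follows from~\eqref{eq:scaling} and~\eqref{eq:bump}.

	\emph{The residual.}
	If all indices are regular, then~$y'_a=-\sum_{b\neq a}y_b\Phi_b(\bx^a)$. Conditionally on~$\bx^a$, these summands are independent and symmetric. For fixed~$\bx$, \eqref{eq:bump} yields
	\begin{align*}
		\E\,\Phi_b(\bx)^2\leq\Big(\frac{10}{d'}\Big)^{2q}\Big(\frac{Cd'}n\Big)^q\lesssim\frac1{DN}.
	\end{align*}
	Summation over~$a$ and Markov's inequality give~\eqref{eq:step2}, with failure probability at most~$\log^{-3}d$.
	Next, we apply~\eqref{eq:bernstein} to each of the~$q$ inner sums in~$\Phi_b(\bx^a)$. Outside a negligible event, $|\Phi_b(\bx^a)|\leq\beta$ for all~$a\neq b$, with a deterministic number
	\begin{align*}
		\beta\lesssim\frac1D\Big(1+\sqrt{d'/n}\Big)^q\lesssim\frac1D+\frac1{\sqrt{DN}}.
	\end{align*}
	Replacing~$\Phi_b(\bx^a)$ by zero when its modulus exceeds~$\beta$ preserves the conditional independence and symmetry. A second application of~\eqref{eq:bernstein} gives~$|y'_a|\lesssim\|\by\|_2/\sqrt{DN}+\beta\|\by\|_\infty$ for all~$a$, which implies~\eqref{eq:stepinf}.

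	\emph{The norm.}
	Fix~$\bv$, a point~$\bx_\bv$ and~$\bnu\in\{0,\dots,\lceil s\rceil\}^q$. The derivatives of the summands in~\eqref{eq:fv} are independent and symmetric. By~\eqref{eq:bump} and~\eqref{eq:bernstein}, outside a negligible event,
	\begin{align}\label{eq:derivative}
		n^{-|\bnu|_1}|\partial^\bnu f_\bv(\bx_\bv)|\lesssim D^{-1}\big(\|\by\|_\infty+N^{-1/2}\|\by\|_2\big).
	\end{align}
	The left-hand side always has a Lipschitz constant~$\lesssim nM\|\by\|_\infty/D$. A union bound over~$\bv$, $\bnu$ and a grid of mesh size~$1/(nM)$ thus extends~\eqref{eq:derivative} to all points. We apply~\eqref{eq:scaling} and sum over~$\bv$ to obtain~\eqref{eq:stepnorm}.
\end{proof}

\begin{proposition}[Lower bound]\label{Prop:lower}
	Let~$\eps_0\coloneqq1/(2C_1)$ and~$d^{-A}\leq\eps\leq\eps_0$. There is~$C$ such that the following holds for~$M\leq(\log d)^{-C}M^\star(\eps)$ with probability at least~$1-1/d$. Some function~$f$ of the state alone vanishes at~$\bo,\bx^1,\dots,\bx^M$ and satisfies~$\tn f\leq1$ and~$\|f\|_\infty\geq\eps$.
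\end{proposition}

\begin{proof}
	Write~$T=M^\star(\eps)$. It suffices to treat~$M=\lceil T/L^\Gamma\rceil$, where~$L$ is taken from Lemma~\ref{Lem:step} and the constant~$\Gamma$ is chosen below. Then~$\Theta\coloneqq T/M$ satisfies~$L^\Gamma/2\leq\Theta\leq L^\Gamma\leq D$.

	\emph{Step 1: Consequences of criticality.}
	Let~$t$ be the largest integer with~$DN_t<T$. By Proposition~\ref{Prop:values}(i), $1\leq t\leq C$. We define the non-decreasing sequence
	\begin{align*}
		B_i\coloneqq\eps\prod_{j=1}^{\min\{i,t\}}\sqrt{\frac T{DN_j}},\quad i\geq0,\qquad\text{so that}\qquad\frac{B_i}{B_{i-1}}=\sqrt{\frac T{D\min\{N_i,T/D\}}}.
	\end{align*}
	For~$1\leq i\leq t$, we have~$\max\{DN_i,M_i\}\geq T$ and~$DN_i<T$. Hence~$M_i\geq T$ and~$\Psi_i(T)\geq\eps^2$, that is,
	\begin{align}\label{eq:critical}
		B_i\,Z_i(T)^{r-1/2}\leq1,\qquad i=1,\dots,t.
	\end{align}

	\emph{Step 2: Choice of the resolutions.}
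	Let~$\bar N\coloneqq T/D$ if~$r\geq\frac12$ and~$\bar N\coloneqq M$ otherwise. In both cases, $T/D\leq\bar N\leq M$. Step~$i$ of the construction will use the resolution
	\begin{align*}
		R_i\coloneqq\min\bigg\{\Big(\frac{\eps_0}\eps\,\big(D/L^3\big)^{i-1}\Big)^{1/r},\ \bar N\bigg\}.
	\end{align*}
	This sequence is non-decreasing, and~$1\leq R_i\leq M$. As~$t\leq C$, there is a constant~$\gamma$, independent of~$\Gamma$, such that the first entry of the minimum is at least~$L^{-\gamma}N_i$ for~$i\leq t+1$. Since~$N_{t+1}\geq T/D$, we get~$R_i\geq L^{-\gamma}\min\{N_i,T/D\}$ for all~$i$. Therefore
	\begin{align}\label{eq:ratio}
		L\sqrt{\frac M{DR_i}}\leq\theta\,\frac{B_i}{B_{i-1}},\qquad\text{where }\theta\coloneqq L^{1+\gamma/2}\,\Theta^{-1/2}.
	\end{align}
	Let~$\kappa\coloneqq\max\{\frac12-r,0\}$. Since~$\kappa<\frac12$, we can fix~$\Gamma$ so large that~$\Theta\geq L^\gamma$ and~$\theta\,\Theta^\kappa\leq L^{-2}$. For large~$d$, we also have~$2L/D\leq\theta\leq\frac12$. We claim that
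	\begin{align}\label{eq:budget}
		B_i\,R_{i+1}^{r-1/2}\leq\Theta^\kappa,\qquad i\geq1.
	\end{align}
	Put~$j=\min\{i,t\}$, so that~$B_i=B_j$. If~$r\geq\frac12$, then~$R_{i+1}\leq Z_j(T)$. If~$r<\frac12$, then~$R_{i+1}\geq R_{j+1}\geq\min\{L^{-\gamma}N_{j+1},M\}\geq Z_j(T)/\Theta$. In both cases, \eqref{eq:budget} follows from~\eqref{eq:critical}.

	\emph{Step 3: The iteration.}
	We start with~$\by^0\coloneqq(\eps,0,\dots,0)$. For~$i=1,\dots,J$, with~$J\leq C\log d$ to be fixed in Step~4, we apply Lemma~\ref{Lem:step} to~$\by^{i-1}$ with~$N=R_i$ and with coordinates that have not been used before. This is legitimate, because~$\by^{i-1}$ is independent of these coordinates. We obtain a function~$f_i$ and a residual~$\by^i$. With probability at least~$1-J\log^{-2}d$, all steps satisfy~\eqref{eq:step2}--\eqref{eq:stepnorm}. Using~\eqref{eq:ratio} and~$2L/D\leq\theta$, we then find by induction that
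	\begin{align*}
		\|\by^i\|_2\leq\theta^iB_i,\qquad\|\by^i\|_\infty\leq\Big(\frac LD\Big)^i\eps+\frac{2\theta^iB_i}{\sqrt M}.
	\end{align*}
	The first function satisfies~$\tn{f_1}\leq C_1R_1^r\eps\leq\frac12$. For~$i\geq1$, we use~\eqref{eq:stepnorm}, $R_{i+1}\leq M$ and~\eqref{eq:budget} to get
	\begin{align*}
		\tn{f_{i+1}}\leq LR_{i+1}^r\Big(\frac LD\Big)^i\eps+3L\theta^iB_iR_{i+1}^{r-1/2}\leq L^{1-2i}+3L^{-1}\theta^{i-1}.
	\end{align*}
	Hence~$\sum_{i=1}^J\tn{f_i}\leq\frac34$ for large~$d$.

	\emph{Step 4: Exact interpolation.}
	Take one more unused coordinate~$j$. An interval of length~$l$ has Chebyshev measure at most~$\sqrt l$. With probability at least~$1-C/M$, the numbers~$0,x^0_j,\dots,x^M_j$ therefore have mutual distances at least~$M^{-6}$. In that case, the function
	$f_{J+1}(\bx)\coloneqq\sum_by^J_b\,\psi(M^6(x_j-x^b_j))$
	interpolates~$\by^J$ and vanishes at~$\bo$. Moreover, $\tn{f_{J+1}}\leq d^C\|\by^J\|_2\leq d^C2^{-J}B_t$, and this is at most~$\frac14$ for a suitable~$J\leq C\log d$. The sum~$f=f_1+\dots+f_{J+1}$ satisfies~$\tn f\leq1$ and~$f(\bx^0)=\eps$, and it vanishes at~$\bo,\bx^1,\dots,\bx^M$.

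	The construction succeeds with probability at least~$\frac23$ and uses at most~$Cd/\log^2d$ coordinates. We can thus make~$\lceil\log d\rceil$ independent attempts on disjoint sets of coordinates. All of them fail with probability at most~$1/d$.
\end{proof}

We can now state the main result.

\begin{theorem}[Sample complexity of certified uniform approximation]\label{Thm:main}
	Consider case~(I) or~(M) under Assumption~\ref{Ass:samples}, and let~$A>0$. There are~$\eps_0>0$, depending only on~$q$ and~$s$, and~$C,d_0$, depending only on~$q,s,m,\widetilde\omega$ and~$A$, such that the following holds for all~$d\geq d_0$ and~$d^{-A}\leq\eps\leq\eps_0$.
	\begin{enumerate}[label=(\roman*)]
		\item If~$M\geq(\log d)^CM^\star(\eps)$, then~$\rad(\cZ_M)\leq\eps$ with probability at least~$1-1/d$.
		\item If~$M\leq(\log d)^{-C}M^\star(\eps)$, then~$\rad(\cZ_M)\geq\eps$ with probability at least~$1-1/d$.
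	\end{enumerate}
	Here~$M^\star$ is given by Definition~\ref{Def:critical}. In particular, $M^\star(\eps)=D^{\max\{1,1/(2r)\}}\eps^{-1/r-1/(2r^2)}$ for~$\eps\geq D^{-r}$.
\end{theorem}

\begin{proof}
	The radius does not increase when samples are added. For~(i), apply Proposition~\ref{Prop:upper} with~$A+1$ in place of~$A$ and with~$\eps$ divided by a suitable power of~$\log d$. By Proposition~\ref{Prop:values}(i), this changes~$M^\star$ by at most a power of~$\log d$. Assertion~(ii) follows from Proposition~\ref{Prop:lower}, and the formula is Proposition~\ref{Prop:values}(iii).
\end{proof}

\begin{remark}[Reconstruction]
	The event in~(i) depends only on the sampling points. On this event, \eqref{eq:certified} bounds the errors of the drift and of the input map for all rows, all~$H\in\cH_B$ and every interpolant~$\tilde H\in\cH_B$. Finding such an interpolant is a convex feasibility problem, and no index set has to be known or selected. By Remark~\ref{Rem:radius}, assertion~(ii) applies to every method, linear or not.
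\end{remark}

\subsection{Accuracy without certification}\label{sec:fixed}

The function in Proposition~\ref{Prop:lower} depends on the samples. The error bound in~\cite{KPSW26}, in contrast, holds with high probability for a system that is fixed before the samples are drawn. Under this weaker requirement, the factor~$\eps^{-1/(2r^2)}$ in~\eqref{eq:headline} can be removed.

\begin{theorem}[Uniform error bound for a fixed system]\label{Thm:fixed}
	Consider case~(I) or~(M) under Assumption~\ref{Ass:samples}, and let~$A>0$. There are~$C,d_0$ such that for~$d\geq d_0$, $d^{-A}\leq\eps<1$ and
	\begin{align*}
		M\geq(\log d)^C\,D^{\max\{1,1/(2r)\}}\,\eps^{-1/r},
	\end{align*}
	some estimator~$\tilde H$, based on~$\cZ_M$ and the values of~$H$ there, has the following property. For each fixed~$H\in\cH_1$, we have~$\max_j\|H_j-\tilde H_j\|_\infty\leq\eps$ with probability at least~$1-1/d$.
\end{theorem}

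\begin{proof}
	Let~$T\coloneqq D^{\max\{1,1/(2r)\}}\eps^{-1/r}$. After rescaling~$\eps$, it suffices to estimate a single row~$h$ with error~$\lesssim\eps$ from~$\lesssim T$ samples, outside a negligible event.

	\emph{Step 1: A norm on the ANOVA terms.}
	For~$\alpha=(\bw,\ell)$ with~$\bw\subseteq[d]$, $|\bw|\leq q$ and~$0\leq\ell\leq m$, let~$E_\alpha$ be the orthogonal projection onto the closed span of the~$\varphi_\bk\vartheta_\ell$ with~$\supp\bk=\bw$. There are at most~$CD$ such indices. Since~$E_\alpha e$ is the product of~$\vartheta_\ell$ with an ANOVA term of~$\int e\,\vartheta_\ell\,\mathrm d\widetilde\omega$, we have~$\|E_\alpha e\|_\infty\leq C\|e\|_\infty$. Moreover, $E_\alpha$ commutes with~$P_N$ and annihilates~$u_{\ell'}f(\bx_\bv)$ unless~$\bw\subseteq\bv$. We apply Lemma~\ref{Lem:cheb}(i) term by term. For every~$e$ with~$\tn e\leq2$, this gives numbers~$\tau_\alpha\geq0$ such that, for all resolutions~$N$,
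	\begin{align}\label{eq:tau}
		\sum_\alpha\tau_\alpha\lesssim1\qquad\text{and}\qquad\|E_\alpha e-E_\alpha P_Ne\|_\infty\leq\tau_\alpha N^{-r}.
	\end{align}
	Set~$[e]^2\coloneqq\sum_\alpha\|E_\alpha e\|_\infty^2$. Then~$[e]\leq C\tn e$ and~$\|e\|_\infty\leq C\sqrt D\,[e]$. Furthermore,
	\begin{align}\label{eq:moments}
		\|e\|_{L_p(\mu)}\leq Cp^{q/2}\,[e],\qquad p\geq2.
	\end{align}
	Indeed, let~$f=\sum_{|\bw|\leq q}f_\bw$ be an ANOVA decomposition on~$\Omega$, and let~$X_j$ be the sum of the terms with~$\max\bw=j$. These are martingale differences, so that~$\|f\|_{L_p}^2\leq f_\varnothing^2+(p-1)\sum_j\|X_j\|_{L_p}^2$ by~\cite{Ri09}. For fixed~$x_j$, the terms of~$X_j$ form an ANOVA decomposition of order~$q-1$. Induction gives~$\|f\|_{L_p}^2\leq(p-1)^q\sum_\bw\|f_\bw\|_\infty^2$, and summation over~$\ell$ gives~\eqref{eq:moments}.

	\emph{Step 2: One update.}
	Suppose that we know~$\tilde h$ with~$\tn{\tilde h}\leq1$ and a number~$\beta$ with~$[e]\leq\beta$, where~$e=h-\tilde h$. Take~$M'$ fresh samples. With the kernel~$K_{\alpha,N}$ of~$E_\alpha P_N$, we compute
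	\begin{align*}
		\xi_{\alpha,N}\coloneqq\frac1{M'}\sum_{b=1}^{M'}K_{\alpha,N}(\cdot,\bz^b)\,e(\bz^b)
	\end{align*}
	for all~$\alpha$ and all integers~$N\leq M'$. The expectation of~$\xi_{\alpha,N}$ is~$E_\alpha P_Ne$. We have~$|K_{\alpha,N}|\lesssim N$ and~$\|K_{\alpha,N}(\bz,\cdot)\|^2\lesssim N$. By~\eqref{eq:moments} with~$p=\log^2d$, the bound~$|e|\lesssim\beta$ holds outside a set of measure~$\mathrm e^{-\log^2d}$. Replacing~$e$ by zero on this set changes~$\xi_{\alpha,N}$ only on a negligible event, and changes its expectation by at most~$\beta/M'$. Now~\eqref{eq:bernstein} yields, outside a negligible event and for some power~$L$ of~$\log d$,
	\begin{align}\label{eq:dantzig}
		\big\|\xi_{\alpha,N}-E_\alpha P_N(h-\tilde h)\big\|_\infty\leq L\beta\sqrt{N/M'}\qquad\text{for all }\alpha\text{ and }N\leq M'.
	\end{align}
	To pass to the supremum norm, we used that the function on the left is~$\vartheta_\ell$ times a polynomial in at most~$q$ variables, of degree less than~$N$ in each. Its norm is thus controlled by its values on a Chebyshev grid with~$(CN)^q$ points.

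	Let~$\tilde h'$ be a function with~$\tn{\tilde h'}\leq1$ that satisfies~\eqref{eq:dantzig} in place of~$h$, chosen by a fixed measurable rule, and let~$\tilde h'=0$ if there is none. Assume~\eqref{eq:dantzig}, put~$e'=h-\tilde h'$, and let~$\tau_\alpha$ be the numbers from~\eqref{eq:tau} for~$e'$. The integers~$N_\alpha\coloneqq\lceil T/D+\tau_\alpha T\rceil$ satisfy~$\sum_\alpha N_\alpha\lesssim T$. We may therefore fix~$M'\lesssim T$ in advance such that~$16L^2\sum_\alpha N_\alpha\leq M'$. Then
	\begin{align*}
		\|E_\alpha e'\|_\infty\leq\tau_\alpha N_\alpha^{-r}+2L\beta\sqrt{N_\alpha/M'},\qquad\text{and hence}\qquad[e']\leq\Big(\sum_\alpha\tau_\alpha^2N_\alpha^{-2r}\Big)^{1/2}+\frac\beta2.
	\end{align*}
	For~$r\geq\frac12$, we have~$\tau_\alpha^2N_\alpha^{-2r}\leq\tau_\alpha T^{-1}(T/D)^{1-2r}=\tau_\alpha\eps^2/D$. For~$r<\frac12$, we have~$\tau_\alpha^2N_\alpha^{-2r}\leq\tau_\alpha^{2-2r}T^{-2r}\lesssim\tau_\alpha\eps^2/D$. In both cases, $[e']\leq\beta/2+L'\eps/\sqrt D$ with a power~$L'$ of~$\log d$.

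	\emph{Step 3: Conclusion.}
	We start with~$\tilde h=0$ and~$\beta=C$, and perform~$C\log d$ updates. The final error~$e$ satisfies~$[e]\lesssim\eps/\sqrt D$, and thus~$\|e\|_\infty\lesssim\eps$.
\end{proof}

\subsection{Closed-loop stability}\label{sec:stability}

We finally ask when a stability proof for a surrogate is also a proof for all systems that produce the same data. Let~$\cH_B^0\coloneqq\{H\in\cH_B\colon H(\bo,\bo)=\bo\}$, and fix~$\varrho\in[0,1)$ and~$L_0\geq1$. A \emph{certificate with rate~$\varrho$} for~$H$ consists of a feedback law~$\pi\colon\Omega\to\U$ and a function~$W\colon\R^d\to\R$ with~$W(\bo)=0$ such that
\begin{align*}
	\|\pi(\bx)\|_\infty\leq L_0\|\bx\|_\infty,\qquad\|\bx\|_\infty\leq W(\bx),\qquad|W(\bx)-W(\bx')|\leq L_0\|\bx-\bx'\|_\infty,
\end{align*}
and~$W(H(\bx,\pi(\bx)))\leq\varrho\,W(\bx)$ whenever~$W(\bx)\leq1$. It implies that the closed loop is exponentially stable on the set~$\{W\leq1\}\subseteq\Omega$. We say that~$\cZ$ \emph{transfers certificates} if, for all~$H,\tilde H\in\cH_B^0$ that agree on~$\cZ$, every certificate with rate~$\varrho$ for~$\tilde H$ is a certificate with rate~$(1+\varrho)/2$ for~$H$.

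\begin{corollary}[Sample size for the transfer of stability]\label{Cor:stability}
	Consider case~(I) or~(M) with~$s>1$ under Assumption~\ref{Ass:samples}, and let~$B\geq1/\eps_0$. There is~$C$ such that the following holds with probability at least~$1-1/d$ for all sufficiently large~$d$, where the threshold for~$d$ also depends on~$B$, $\varrho$ and~$L_0$.
	\begin{enumerate}[label=(\roman*)]
		\item If~$M\geq(\log d)^CD^{\max\{1,1/(2r)\}}$, then~$\cZ_M$ transfers certificates.
		\item If~$M\leq(\log d)^{-C}D^{\max\{1,1/(2r)\}}$, then it does not. In fact, the data of the system~$\bx^+=\bo$ are also produced by a system in~$\cH_B^0$ that no control can stabilize on~$\Omega$.
	\end{enumerate}
\end{corollary}

\begin{proof}
	For~(i), Theorem~\ref{Thm:main} gives~$\rad(\cZ_M)\leq\eps\coloneqq1/\log d$. Let~$h$ be a row of~$(H-\tilde H)/(2B)$, let~$\|\bz\|_\infty=1$, and set~$\phi(\tau)\coloneqq h(\tau\bz)$ for~$\tau\in[0,1]$. Each term of~$h$ depends on at most~$q+1$ variables, and the norms of the terms are summable. Hence~$\phi'$ is H\"older continuous with exponent~$\zeta\coloneqq\min\{s-1,1\}$ and a constant independent of~$d$. The mean value theorem on an interval of length~$l\leq\frac12$ gives~$|\phi'|\leq2\eps/l+Cl^\zeta$. We choose~$l=\eps^{1/(1+\zeta)}$. Since~$\phi(0)=0$, we obtain the proportional error bound
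	\begin{align*}
		\|H(\bz)-\tilde H(\bz)\|_\infty\leq CB\,\eps^{\zeta/(1+\zeta)}\,\|\bz\|_\infty,\qquad\bz\in\Omega\times\U.
	\end{align*}
	It follows that~$W(H(\bx,\pi(\bx)))\leq\big(\varrho+CBL_0^2\,\eps^{\zeta/(1+\zeta)}\big)W(\bx)$ on~$\{W\leq1\}$. For large~$d$, the factor is at most~$(1+\varrho)/2$.

	For~(ii), take~$f$ from Proposition~\ref{Prop:lower} with~$\eps=\eps_0$, and let~$\ba$ maximize~$|f|$ on~$\Omega$. The system~$H(\bx,\bu)\coloneqq\ba\,f(\bx)/f(\ba)$ belongs to~$\cH_B^0$ and vanishes on~$\cZ_M$. It ignores the control and has the equilibrium~$\ba\neq\bo$. On the other hand, $\pi=\bo$ and~$W=\|\cdot\|_\infty$ form a certificate for~$\tilde H=\bo$ with~$\{W\leq1\}=\Omega$.
\end{proof}

\section{Examples}\label{sec:examples}

In this section, all sample sizes are understood up to powers of~$\log d$. The lower bounds refer to the whole class~$\cH_1$. Additional knowledge, such as the exact stencil, can reduce them.

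\begin{example}[Additive networks]
	Let~$q=s=1$. The rows have the form
	\begin{align*}
		x_j^+=\sum_{i=1}^d\Big(f_{ji}(x_i)+\sum_{\ell=1}^mg_{j\ell i}(x_i)\,u_\ell\Big),
	\end{align*}
	with summable Lipschitz norms. Chosen samples need~$d/\eps$ evaluations, and the same number of random samples suffices for each fixed system. By Proposition~\ref{Prop:values}(ii), certification from random samples takes
	\begin{align*}
		M^\star(\eps)=\begin{cases}d\,\eps^{-3/2},&d^{-2}\leq\eps\leq\eps_0,\\d^{4/3}\eps^{-4/3},&d^{-5}\leq\eps\leq d^{-2},\\d^{7/4}\eps^{-5/4},&d^{-9}\leq\eps\leq d^{-5},\end{cases}
	\end{align*}
	and so on. The exponent of~$1/\eps$ decreases to the univariate value one through infinitely many regimes, but does not reach it in any of them.
\end{example}

\begin{example}[Pair and triple interactions]
	Finite-difference discretizations of the viscous Burgers equation, as in~\cite{KPSW26}, contain pair interactions, and cubic nonlinearities can produce triples. The table compares the sample sizes for~$D^{-r}\leq\eps\leq c$.
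	\begin{center}
		\renewcommand{\arraystretch}{1.25}
		\upshape
		\begin{tabular}{lcccc}
			terms&$r$&chosen, certified&random, certified&random, fixed system\\
			&&(sharp)&(sharp)&(sufficient)\\\hline
			pairs, mixed smoothness $1$&$1$&$d^2\eps^{-1}$&$d^2\eps^{-3/2}$&$d^2\eps^{-1}$\\
			pairs, Lipschitz&$1/2$&$d^2\eps^{-2}$&$d^2\eps^{-4}$&$d^2\eps^{-2}$\\
			triples, Lipschitz&$1/3$&$d^3\eps^{-3}$&$d^{9/2}\eps^{-15/2}$&$d^{9/2}\eps^{-3}$
		\end{tabular}
	\end{center}
	In the last row, random samples lose the factor~$d^{3/2}$ in certification even at constant accuracy.
\end{example}

\section{Conclusions}\label{sec:conclusions}

For control-affine systems of superposition dimension~$q$ with summable H\"older norms, Theorem~\ref{Thm:main} gives the number of noise-free random samples needed to certify a uniform error. It is sharp up to powers of~$\log d$ for all accuracies between~$d^{-A}$ and a constant. This number is polynomial in the dimension for every smoothness, without any knowledge of the couplings. It nevertheless exceeds the cost of a designed experiment by a power of~$1/\eps$, and for~$r<\frac12$ also by a power of~$d$ at constant accuracy. For~$s>1$, the same exponent of~$d$ governs the transfer of Lyapunov certificates.

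We have not determined the powers of the logarithms, and we do not claim that the sample size in Theorem~\ref{Thm:fixed} is optimal. Our results count samples and do not address computing time. Noisy data and samples taken along trajectories are not covered.

\begin{thebibliography}{99}

\bibitem{BNR00}
V.~Barthelmann, E.~Novak, and K.~Ritter.
High dimensional polynomial interpolation on sparse grids.
\emph{Adv. Comput. Math.}, 12:273--288, 2000.

\bibitem{BDKKW17}
B.~Bauer, L.~Devroye, M.~Kohler, A.~Krzy\.zak, and H.~Walk.
Nonparametric estimation of a function from noiseless observations at random points.
\emph{J. Multivariate Anal.}, 160:93--104, 2017.

\bibitem{BPSW25}
L.~Bold, F.~M. Philipp, M.~Schaller, and K.~Worthmann.
Kernel-based Koopman approximants for control: flexible sampling, error analysis, and stability.
\emph{SIAM J. Control Optim.}, 63, 2025.

\bibitem{CaTa07}
E.~Cand\`es and T.~Tao.
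The Dantzig selector: statistical estimation when $p$ is much larger than $n$.
\emph{Ann. Statist.}, 35:2313--2351, 2007.

\bibitem{DaPr26}
F.~Dai and A.~Prymak.
Sampling discretization of the uniform norm for hyperbolic-cross trigonometric polynomials.
arXiv:2610.07679, 2026.

\bibitem{FoRa13}
S.~Foucart and H.~Rauhut.
\emph{A Mathematical Introduction to Compressive Sensing}.
Birkh\"auser, New York, 2013.

\bibitem{FoSh26}
S.~Foucart and J.~Shao.
Worst-case completion of tensors with approximately few ANOVA terms.
arXiv:2609.38749, 2026.

\bibitem{Gr11}
D.~Gross.
Recovering low-rank matrices from few coefficients in any basis.
\emph{IEEE Trans. Inform. Theory}, 57:1548--1566, 2011.

\bibitem{GMM22}
V.~Guruswami, P.~Manohar, and J.~Mosheiff.
$\ell_p$-spread and restricted isometry properties of random sparse biregular matrices.
In \emph{37th Computational Complexity Conference}, 2022.

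\bibitem{JUV23}
T.~Jahn, T.~Ullrich, and F.~Voigtlaender.
Sampling numbers of smoothness classes via $\ell^1$-minimization.
\emph{J. Complexity}, 79:101786, 2023.

\bibitem{KPSW26}
M.~Kircheis, D.~Potts, M.~Schaller, and K.~Worthmann.
ANOVA approximation for high-dimensional control systems.
arXiv preprint, October 2026.

\bibitem{KPUU23}
D.~Krieg, K.~Pozharska, M.~Ullrich, and T.~Ullrich.
Sampling recovery in $L_2$ and other norms.
arXiv:2305.07539, 2023.

\bibitem{KrSo24}
D.~Krieg and M.~Sonnleitner.
Random points are optimal for the approximation of Sobolev functions.
\emph{IMA J. Numer. Anal.}, 44:1346--1371, 2024.

\bibitem{KrUl26}
D.~Krieg and M.~Ullrich.
Approximation of functions: optimal sampling and complexity.
arXiv:2602.02066, 2026.

\bibitem{MaSz26}
D.~Maran and C.~Szepesv\'ari.
Beyond least squares: uniform approximation and the hidden cost of misspecification.
arXiv:2612.22499, 2026.

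\bibitem{MiNo04}
M.~Milanese and C.~Novara.
Set membership identification of nonlinear systems.
\emph{Automatica}, 40:957--975, 2004.

\bibitem{RaWa16}
H.~Rauhut and R.~Ward.
Interpolation via weighted $\ell_1$ minimization.
\emph{Appl. Comput. Harmon. Anal.}, 40:321--351, 2016.

\bibitem{Ri09}
E.~Rio.
Moment inequalities for sums of dependent random variables under projective conditions.
\emph{J. Theoret. Probab.}, 22:146--163, 2009.

\bibitem{SoUl23}
M.~Sonnleitner and M.~Ullrich.
On the power of iid information for linear approximation.
arXiv:2310.12740, 2023.

\bibitem{TyVy19}
H.~Tyagi and J.~Vyb\'{\i}ral.
Learning general sparse additive models from point queries in high dimensions.
\emph{Constr. Approx.}, 50:403--455, 2019.

\bibitem{WETC20}
H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel.
Data informativity: a new perspective on data-driven analysis and control.
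\emph{IEEE Trans. Automat. Control}, 65:4753--4768, 2020.

\bibitem{YuZh16}
M.~Yuan and D.-X. Zhou.
Minimax optimal rates of estimation in high dimensional additive models.
\emph{Ann. Statist.}, 44:2564--2593, 2016.

\end{thebibliography}

\end{document}
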